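\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[a4paper,margin=2cm]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\NC}{\mathsf{N}_C}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\argmin}{argmin}
\newcommand{\cconv}{\overline{\mathrm{conv}}\,}

\begin{document}

\title{On the Douglas--Rachford algorithm with Tikhonov regularization terms\\ in the absence of a dual bound}
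\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The known rates of metastability for the Douglas--Rachford algorithm with Tikhonov regularization terms depend on the size of a dual solution. For problems constrained to a bounded closed convex set $C$, we show that this dependence can be removed exactly when $C$ is uniformly convex. In that case the shadow sequences converge strongly, with an explicit rate of metastability, even if there is no solution at all. If $C$ has a flat face, the obstruction applies to every deterministic algorithm that accesses the objective through its proximal map: none has such a rate, and none converges on all solvable convex programs. In finite dimension, the regularized Douglas--Rachford algorithm therefore converges without a constraint qualification whenever any such algorithm does.
\end{abstract}

\section{Introduction}

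Splitting methods approximate a zero of a sum $T_1+T_2$ of maximal monotone operators on a Hilbert space $H$ while treating the two operators separately. The classical methods converge, in general, only weakly. Bo\c{t}, Csetnek and Meier \cite{BCM} obtained strong convergence by shrinking the iterate towards the origin before each step. For the Douglas--Rachford algorithm this gives
\begin{equation}\tag{$\mathsf{T}$-$\mathsf{DR}$}\label{TDR}
y_n=J_{\gamma T_2}(\beta_nx_n),\qquad z_n=J_{\gamma T_1}(2y_n-\beta_nx_n),\qquad x_{n+1}=\beta_nx_n+\lambda_n(z_n-y_n),
\end{equation}
where $x_0\in H$, $\gamma>0$, $(\beta_n)\subset(0,1]$ and $(\lambda_n)\subset(0,2]$. Solutions are approximated by the \emph{shadow sequences} $(y_n)$ and $(z_n)$.

Dinis and Pinto \cite{DP} computed rates of metastability for \eqref{TDR} and for the regularized forward-backward algorithm. Their two results differ in one hypothesis. The forward-backward rate \cite[Corollary~3.8]{DP} needs a bound on a zero of $T_1+T_2$. The Douglas--Rachford rates \cite[Corollary~3.10]{DP} need a bound on a fixed point of the composed reflected resolvents. Such a point has the form $y+\gamma w$ with $w\in T_2(y)$ and $-w\in T_1(y)$, so the bound also controls a \emph{dual solution} $w$. As far as we know, later rates for this type of iteration \cite{CKL,DL} likewise need a bound on a fixed point or on the orbit. But the shadows are primal objects, and the multipliers of a solvable convex program can be arbitrarily large or fail to exist. We therefore ask:
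\begin{quote}
\emph{Do the shadows need the dual bound? If they do, could another algorithm manage without it?}
\end{quote}

If $T_2$ is bounded on bounded sets, a primal bound yields a dual one. We answer both questions in the basic case where this fails, namely when $T_2$ is the normal cone of a bounded closed convex set $C$.

If $C$ is uniformly convex and $(\beta_n)$ is nondecreasing, the shadows converge strongly for \emph{every} maximal monotone $T_1$. Their rate of metastability depends on $T_1$ only through a bound on a single resolvent value (Theorem~\ref{t:main}). For no other $C$ does such a rate exist (Corollary~\ref{c:dichotomy}).

If a supporting hyperplane meets $C$ in more than one point, no other method helps. Take any deterministic algorithm with exact access to the proximal maps of a convex objective, and suppose that it works whenever a multiplier exists. Then it has no rate independent of the multiplier, and it diverges on some problem that has a minimizer (Theorem~\ref{t:flat} and Corollary~\ref{c:flat}). This happens already for a square in the plane. In infinite dimension, strong convergence can fail even though the minimizer is unique.

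The closest work on problems without a zero concerns the unregularized algorithm. Bauschke and Moursi \cite{BM17,BM24} prove weak convergence of the shadow for inconsistent feasibility and optimization problems, and Burachik \emph{et al.}\ \cite{BCKMS} prove strong convergence under uniform monotonicity. These results assume that a shifted problem has a primal-dual solution, which we do not. Ryu, Liu and Yin \cite{RLY} obtain asymptotic optimality of the objective values under strong duality. Ryu's impossibility theorem \cite{Ryu} is of a different kind, as it restricts the memory and algebraic form of the method. Our negative result uses a resisting oracle, a technique of Nemirovski and Yudin \cite{NY}.

\section{Preliminaries}

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, bounded, closed and convex, $T_2=\NC$ is its normal cone, and $T_1$ is maximal monotone. We write $J_{\gamma T_1}=(\Id+\gamma T_1)^{-1}$ and $\prox_{\gamma\varphi}=J_{\gamma\partial\varphi}$, and $d_S$ is the distance to a set $S$. Standard facts of convex analysis are taken from \cite{BC}.

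For $u\in H$ put
\[
Y(u):=\proj_C(u),\qquad Z(u):=J_{\gamma T_1}(2Y(u)-u),\qquad A(u):=Y(u)-Z(u),\qquad W(u):=u-Y(u).
\]
The maps $Y$ and $Z$ are nonexpansive. With $u_n:=\beta_nx_n$, the iteration \eqref{TDR} reads
\[
y_n=Y(u_n),\qquad z_n=Z(u_n),\qquad x_{n+1}=u_n-\lambda_nA(u_n).
\]
We have $W(u)\in\NC(Y(u))$ and $A(u)-W(u)\in\gamma T_1(Z(u))$. Expanding the monotonicity inequality for $T_1$ gives
\begin{equation}\label{e:two}
\langle A(u)-A(u'),u-u'\rangle\ \ge\ \norm{A(u)-A(u')}^2+\langle Y(u)-Y(u'),W(u)-W(u')\rangle .
\end{equation}
The last term is nonnegative. Hence $A$ is firmly nonexpansive, and $\Id-\lambda A$ is nonexpansive for $\lambda\in[0,2]$.

We always assume that
\[
\beta_n\to1,\quad \sum(1-\beta_n)=\infty,\quad \sum|\beta_n-\beta_{n-1}|<\infty,\quad \liminf\lambda_n>0,\quad \sum|\lambda_n-\lambda_{n-1}|<\infty .
\]

\begin{theorem}[\cite{BCM}]\label{t:BCM}
If $T_1+T_2$ has a zero, then $(y_n)$ and $(z_n)$ converge strongly to the same zero of $T_1+T_2$.
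\end{theorem}

A function $\N\to\N$ is called monotone if it is nondecreasing. A \emph{rate of metastability} for a sequence $(a_n)$ is a functional $\Omega$ such that, for all $k\in\N$ and monotone $f$,
\[
\exists n\le\Omega(k,f)\ \forall i,i'\in[n,f(n)]\ \Big(\norm{a_i-a_{i'}}\le\frac1{k+1}\Big).
\]
A single sequence has a rate if and only if it is Cauchy. The issue is whether a class of sequences has a common one.

\begin{definition}[cf.\ \cite{LP}]
The set $C$ is \emph{uniformly convex}, with modulus $\eta:\N\to\N\setminus\{0\}$, if for all $k\in\N$ and $y,y'\in C$ with $\norm{y-y'}>\frac1{k+1}$, it contains the closed ball of centre $\frac{y+y'}2$ and radius $\frac1{\eta(k)}$. It is \emph{strictly convex} if the midpoint of any two distinct points of $C$ is interior to $C$.
\end{definition}

In finite dimension the two notions agree, by compactness. The first lemma says that, far from the origin, the residual $A$ controls the shadow.

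\begin{lemma}\label{l:far}
Let $C$ be uniformly convex with modulus $\eta$, and let $\norm y\le N$ for all $y\in C$. If $\norm u>3N$ and $\norm{A(u)-A(u')}\le\frac1{\eta(k)}$, then $\norm{Y(u)-Y(u')}\le\frac1{k+1}$.
\end{lemma}

\begin{proof}
Write $y,y',w,w'$ for $Y(u),Y(u'),W(u),W(u')$, and suppose that $\norm{y-y'}>\frac1{k+1}$. Testing $w\in\NC(y)$ on the ball around the midpoint gives $\langle w,y-y'\rangle\ge2\norm w/\eta(k)$. Likewise $\langle w',y'-y\rangle\ge2\norm{w'}/\eta(k)$. By \eqref{e:two},
\[
2(\norm w+\norm{w'})\le\eta(k)\langle y-y',w-w'\rangle\le\norm{u-u'}\le\norm w+\norm{w'}+2N .
\]
So $\norm w\le2N$ and $\norm u\le3N$, a contradiction.
\end{proof}

The following points will stand in for the missing zeros of $A$. As $A$ is maximal monotone, for each integer $P\ge1$ there is a unique $q_P$ with $q_P+PA(q_P)=0$. Put $v_P:=A(q_P)$.

\begin{lemma}\label{l:path}
For all $P\ge1$ and $u\in H$,
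\begin{enumerate}[$(i)$]
\item $\norm{v_P}\le\norm{A(0)}$ and $\norm{q_P}\le P\norm{A(0)}$;
\item $\norm{A(u)-v_P}^2\le\norm{A(u)}^2-\norm{v_P}^2+\frac2P\norm u\norm{A(u)-v_P}$;
\item $\limsup_{P\to\infty}\norm{v_P}\le\dist(C,\dom T_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Monotonicity gives $\langle A(u)-v_P,u+Pv_P\rangle\ge0$. For $u=0$ this yields $(i)$. Inserting it into the identity
\[
\norm{A(u)-v_P}^2=\norm{A(u)}^2-\norm{v_P}^2-2\langle A(u)-v_P,v_P\rangle
\]
yields $(ii)$.

For $(iii)$, fix $c\in C$ and $a^*\in\gamma T_1(a)$. The points $y:=Y(q_P)$ and $z:=Z(q_P)=y-v_P$ are bounded in $P$. Moreover $-Pv_P-y\in\NC(y)$ and $(P+1)v_P+y\in\gamma T_1(z)$. Hence
\[
0\le\langle-Pv_P-y,y-c\rangle+\langle(P+1)v_P+y-a^*,z-a\rangle=P\big(\langle v_P,c-a\rangle-\norm{v_P}^2\big)+O(1),
\]
and so $\limsup\norm{v_P}\le\norm{c-a}$.
\end{proof}

\section{Quantitative results}

Write $\alpha_n:=1-\beta_n$. In this section $\ell\ge1$ is an integer and $b,D,L:\N\to\N$ are monotone functions such that, for all $k,n\in\N$:
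\begin{enumerate}[($Q_1$)]
\item $\alpha_{n+1}\le\alpha_n$ and $\alpha_{b(k)}\le\frac1{k+1}$;
\item $\sum_{i=1}^{D(k)}\alpha_i\ge k$;
\item $\lambda_n\ge\frac1\ell$;
\item $\sum_{i>L(k)}|\lambda_i-\lambda_{i-1}|\le\frac1{k+1}$.
\end{enumerate}
These are the conditions of \cite{DP} in the case of a nondecreasing $(\beta_n)$. We also fix an integer $N\ge1$ such that
\begin{enumerate}[($Q_1$)]\setcounter{enumi}{4}
\item $\norm{x_0}\le N$, $\norm{A(0)}\le N$, and $\norm y\le N$ for all $y\in C$.
\end{enumerate}
No solution is assumed to exist. Note that
\begin{equation}\label{e:A0}
\norm{A(0)}\le3\sup_{y\in C}\norm y+\norm{J_{\gamma T_1}(0)}.
\end{equation}

\begin{example}
For $\beta_n=1-\frac1{n+2}$ and $\lambda_n=1$, one can take $\ell=1$, $b=\Id$, $L\equiv0$ and $D(k)=3^{k+1}$. A ball of radius $r$ has the modulus $\eta(k)=\lceil8r\rceil(k+1)^2$. Let $C$ be the unit disc, and let $\varphi(s,t)=-\sqrt{t-1}$ for $t\ge1$ and $\varphi=+\infty$ elsewhere. Then $(0,1)$ minimizes $\varphi$ over $C$, but $\partial\varphi+\NC$ has no zero, so Theorem~\ref{t:BCM} does not apply.
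\end{example}

We use the main theorem of \cite{DP} in the following form.

\begin{theorem}[{\cite[Theorem~3.5]{DP}}]\label{t:DP}
Assume $(Q_1)$--$(Q_4)$ and $\beta_0\ge\frac12$. Let $T:H\to H$ be nonexpansive with a fixed point $p$, and let
\[
x'_{n+1}=\beta_nx'_n+\tfrac{\lambda_n}2\big(T(\beta_nx'_n)-\beta_nx'_n\big).
\]
If $N'\ge\max\{1,\norm p,\norm{x'_0-p}\}$ is an integer, then $(x'_n)$ has an explicit rate of metastability $\mu[N',\ell,b,D,L]$, which depends only on the displayed data.
\end{theorem}

In the notation of \cite{DP}, this rate is $\mu[N',2\ell,b,2,D,b,L]$.

In our setting $(x_n)$ may be unbounded and need not be asymptotically regular. We study instead the residuals $A(u_n)=y_n-z_n$. For integers $P,j\ge1$ define
\[
M:=6\ell N\,3^{\ell(2L(0)+1)},\qquad \nu(P,j):=D\big(\max\{b(6\ell Pj),L(6\ell Mj)\}+3\ell Mj\big).
\]

\begin{lemma}\label{l:residual}
We have $\norm{A(u_n)}\le M$ and $\norm{u_n}\le M(n+1)$ for all $n$. If $\norm q\le P$ and $\norm{A(q)}\le N$, then
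\[
\forall j\ge1\ \forall n\ge\nu(P,j)\ \Big(\norm{A(u_n)}\le\norm{A(q)}+\frac1j\Big).
\]
\end{lemma}

\begin{proof}
Write $r_n:=\norm{A(u_n)}$ and $\tau_n:=|\lambda_n-\lambda_{n-1}|$. For any $q\in H$ put
\[
\sigma_n:=\norm{x_n-q}+\norm q\ge\norm{x_n},\qquad \omega_n(q):=\norm{x_{n+1}-x_n}+\alpha_n\sigma_n .
\]
Since $\lambda_nA(u_n)=x_n-x_{n+1}-\alpha_nx_n$, we have $\lambda_nr_n\le\omega_n(q)$. The maps $\Id-\lambda_nA$ are nonexpansive and $(\alpha_n)$ is nonincreasing, so for $n\ge1$
\begin{align*}
\norm{x_{n+1}-x_n}&\le\norm{u_n-u_{n-1}}+\tau_nr_{n-1}\le\beta_n\norm{x_n-x_{n-1}}+(\alpha_{n-1}-\alpha_n)\sigma_{n-1}+\tau_nr_{n-1},\\
\sigma_n&\le\norm{u_{n-1}-q}+\lambda_{n-1}\norm{A(q)}+\norm q\le\beta_{n-1}\sigma_{n-1}+2\alpha_{n-1}\norm q+\lambda_{n-1}\norm{A(q)} .
\end{align*}
Add $\alpha_n$ times the second inequality to the first. As $\alpha_{n-1}-\alpha_n+\alpha_n\beta_{n-1}=\beta_n\alpha_{n-1}$, we obtain
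\begin{equation}\label{e:omega}
\omega_n(q)\le\beta_n\omega_{n-1}(q)+\alpha_n\big(2\alpha_{n-1}\norm q+\lambda_{n-1}\norm{A(q)}\big)+\tau_nr_{n-1}.
\end{equation}

First take $q=0$. Then $\omega_0(0)\le2\norm{x_0}+2r_0\le6N$ and $\omega_n(0)\le(\beta_n+\ell\tau_n)\omega_{n-1}(0)+2N\alpha_n$. By induction, $\omega_n(0)\le6N\prod_{i=1}^n(1+\ell\tau_i)$. Since $\sum\tau_i\le2L(0)+1$, this gives $\omega_n(0)\le M/\ell$. Hence $r_n\le M$ and $\norm{x_{n+1}-x_n}\le M$, which proves the first two bounds.

Now let $q$ be as in the statement. Put $m:=\max\{b(6\ell Pj),L(6\ell Mj)\}$ and
\[
s_n:=\omega_n(q)-\lambda_n\norm{A(q)}-2\alpha_m\norm q .
\]
Then $s_m\le\omega_m(0)\le M$, and \eqref{e:omega} gives $s_n\le\beta_ns_{n-1}+2M\tau_n$ for $n>m$. If $n\ge\nu(P,j)$, then $n>m$ and $\sum_{i=m+1}^n\alpha_i\ge3\ell Mj$. Therefore
\[
\lambda_n\big(r_n-\norm{A(q)}\big)\le 2\alpha_mP+s_n\le2\alpha_mP+Me^{-3\ell Mj}+2M\sum_{i>m}\tau_i\le\frac1{\ell j},
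\]
and $(Q_3)$ finishes the proof.
\end{proof}

The next lemma shows that the residuals converge. Results of this kind without fixed points go back to Pazy \cite{Pazy}; for Halpern's iteration see Park and Ryu \cite{PR}. To make the convergence uniform we use a pigeonhole argument along $(q_P)$, as Kohlenbach \cite{K11} does for Browder's theorem.

\begin{lemma}\label{l:meta}
Let $k\in\N$ and let $f$ be monotone. There is $n$ with $b(12N(k+1))\le n\le\Psi(k,f)$ such that
\[
\forall i,i'\in[n,f(n)]\ \Big(\norm{A(u_i)-A(u_{i'})}\le\frac1{k+1}\Big).
\]
Here $\Psi(k,f):=\nu(NP_R,j)$, with $R:=12N^2(k+1)^2$, $j:=24M(k+1)^2$, $P_0:=1$ and
\[
P_{s+1}:=2Mj\big(f(\nu(NP_s,j))+1\big).
\]
\end{lemma}

\begin{proof}
Put $\varepsilon:=2M/j=\frac1{12(k+1)^2}$. The numbers $\norm{v_{P_s}}^2$ lie in $[0,N^2]$ and $R\varepsilon=N^2$. So some $s<R$ satisfies $\norm{v_{P_s}}^2-\norm{v_{P_{s+1}}}^2\le\varepsilon$. Let $n:=\nu(NP_s,j)$. The sequence $(P_s)$ is nondecreasing, so $n\le\Psi(k,f)$. Also $n\ge b(6\ell NP_sj)\ge b(12N(k+1))$.

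Let $i\in[n,f(n)]$. Lemma~\ref{l:residual} with $q=q_{P_s}$ gives $\norm{A(u_i)}^2-\norm{v_{P_s}}^2\le2M/j=\varepsilon$. By Lemma~\ref{l:path}$(ii)$,
\[
\norm{A(u_i)-v_{P_{s+1}}}^2\le2\varepsilon+\frac{4M^2(f(n)+1)}{P_{s+1}}=3\varepsilon=\frac1{4(k+1)^2}.
\]
The triangle inequality gives the result.
\end{proof}

We can now remove the dual bound.

\begin{theorem}\label{t:main}
Let $C$ be uniformly convex with modulus $\eta$, let $T_1$ be any maximal monotone operator, and assume $(Q_1)$--$(Q_5)$. For every $k\in\N$ and monotone $f$ there is $n\le\Omega(k,f)$ such that
\[
\forall i,i'\in[n,f(n)]\ \Big(\norm{y_i-y_{i'}}\le\frac1{k+1}\ \wedge\ \norm{z_i-z_{i'}}\le\frac1{k+1}\Big).
\]
The bound depends only on $N,\eta,\ell,b,D,L$ and is given by $\Omega(k,f):=\rho(\Psi(\widetilde k,F))$, where
\begin{gather*}
\widetilde k:=\max\{2k+1,\eta(4k+3)\},\qquad F(n):=\max\{\rho(n),f(\rho(n))\},\\
\rho(n):=\max_{m\le n}\Big(m+\mu[11N,\ell,b,D(m+\cdot),L]\big(2k+1,f(m+\cdot)\big)\Big).
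\end{gather*}
\end{theorem}

\begin{proof}
The function $F$ is monotone. By Lemma~\ref{l:meta} there is $m\le\Psi(\widetilde k,F)$ such that $\alpha_m\le\frac1{12N(k+1)}$ and
\[
\norm{A(u_i)-A(u_{i'})}\le\frac1{\widetilde k+1}\qquad\text{for all }i,i'\in I:=[m,F(m)].
\]

Suppose first that $\norm{u_{i_0}}>3N$ for some $i_0\in I$. Lemma~\ref{l:far} gives $\norm{y_i-y_{i_0}}\le\frac1{4(k+1)}$ for every $i\in I$. Since $z_i=y_i-A(u_i)$, we get for $i,i'\in I$
\[
\norm{y_i-y_{i'}}\le\frac1{2(k+1)},\qquad \norm{z_i-z_{i'}}\le\frac1{2(k+1)}+\frac1{\widetilde k+1}\le\frac1{k+1}.
\]
As $m\le\rho(m)\le\Omega(k,f)$ and $f(m)\le F(m)$, we may take $n:=m$.

Suppose now that $\norm{u_i}\le3N$ for all $i\in I$. Then $\norm{x_i}\le6N$ for $i\in I$, because $\beta_i\ge\frac12$. Let $B$ be the closed ball of radius $3N$ around $0$, and put $T:=(\Id-2A)\circ\proj_B$. This map is nonexpansive and takes values of norm at most $2\norm{A(0)}+3N\le5N$. By the Browder--G\"ohde--Kirk theorem it has a fixed point $p$, and $\norm p\le5N$.

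Run the iteration of Theorem~\ref{t:DP} for $T$, from $x'_0:=x_m$, with the parameters $(\beta_{m+i})_i$ and $(\lambda_{m+i})_i$. Since $T=\Id-2A$ on $B$, we have $x'_{i-m}=x_i$ for $i\in I$. The shifted parameters satisfy $(Q_1)$--$(Q_4)$ with $D(m+\cdot)$ in place of $D$, and $\norm{x'_0-p}\le11N$. Theorem~\ref{t:DP}, applied to $2k+1$ and $f(m+\cdot)$, gives $n'$ with $m+n'\le\rho(m)$ such that $\norm{x'_i-x'_{i'}}\le\frac1{2(k+1)}$ for $i,i'\in[n',f(m+n')]$.

Put $n:=m+n'\le\Omega(k,f)$. Then $[n,f(n)]\subset I$, and for $i,i'\in[n,f(n)]$
\[
\norm{u_i-u_{i'}}\le\norm{x_i-x_{i'}}+6N\alpha_m\le\frac1{k+1}.
\]
The result follows because $Y$ and $Z$ are nonexpansive.
\end{proof}

\begin{corollary}\label{c:limit}
Let $C$ be uniformly convex and $(\beta_n)$ nondecreasing. For every maximal monotone $T_1$, the shadows converge strongly to points $\bar y\in C$ and $\bar z\in\overline{\dom}\,T_1$ with $\norm{\bar y-\bar z}=\dist(C,\dom T_1)$.

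If $T_1=\partial\varphi$, where $\varphi$ is proper, convex and lower semicontinuous and $C\cap\dom\varphi\ne\emptyset$, then $\bar y=\bar z$ minimizes $\varphi$ over $C$.
\end{corollary}

\begin{proof}
Data satisfying $(Q_1)$--$(Q_5)$ exist, so the shadows are Cauchy by Theorem~\ref{t:main}. Lemma~\ref{l:residual} gives $\norm{\bar y-\bar z}\le\norm{v_P}$ for every $P$. The formula for the distance then follows from Lemma~\ref{l:path}$(iii)$.

In the second case $\overline{\dom}\,\partial\varphi=\overline{\dom}\,\varphi$, so $\bar y=\bar z$ lies in $C\cap\overline{\dom}\,\varphi$. If this set is a singleton, $\bar y$ is the only feasible point. Otherwise it contains an interior point of $C$, so $\dom\varphi$ meets the interior of $C$. A minimizer, which exists by weak compactness, is then a zero of $\partial\varphi+\NC$ by the sum rule. Now Theorem~\ref{t:BCM} applies.
\end{proof}

\section{Negative results}

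Let $\F$ be the class of convex lower semicontinuous functions $\varphi:H\to[0,+\infty]$ with $\inf_C\varphi\le1$. Every $\varphi\in\F$ has a minimizer over $C$. If $\varphi$ is Lipschitz, then $\partial\varphi+\NC$ also has a zero. The primal data are uniformly bounded on $\F$, since comparison with a minimizer gives
\begin{equation}\label{e:F}
\norm{\prox_{\gamma\varphi}(0)}^2\le2\gamma+\sup_{y\in C}\norm y^2 .
\end{equation}

\begin{definition}
A \emph{proximal algorithm} acts on an unknown $\varphi\in\F$ as follows. At step $n=0,1,\dots$ it chooses $\xi_n\in H$ and $\gamma_n>0$, receives the point $w_n:=\prox_{\gamma_n\varphi}(\xi_n)$ and the value $\varphi(w_n)$, and outputs a point $o_n\in H$. Its choices and outputs are arbitrary functions of the answers received so far, and may depend on $C$ in any way.

The algorithm is \emph{sound} if $\dist(o_n,\argmin_C\varphi)\to0$ for every $\varphi\in\F$ such that $\partial\varphi+\NC$ has a zero.
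\end{definition}

No continuity, computability or bound on memory is required. By Theorem~\ref{t:BCM}, \eqref{TDR} with $T_1=\partial\varphi$ and either shadow as output is sound.

Fix a proximal algorithm and a unit vector $e$, and put
\[
t(x):=\langle e,x\rangle-\sup_{y\in C}\langle e,y\rangle,\qquad E:=\{x\in C:t(x)=0\}.
\]
We call $E$ a \emph{flat face} if it has more than one point. Segments are always closed and of positive length.

The idea is to keep every answer strictly outside the half-space $\{t\le0\}$, which contains $C$. The objective can then be raised on $C$ without the algorithm noticing.

Call a Lipschitz function $g\in\F$ \emph{$n$-safe} if the first $n$ answers $w_0,\dots,w_{n-1}$ of the run on $g$ satisfy $t(w_i)>0$. For $g'\in\F$, write $g'\succeq_ng$ if $g'\ge g$ and $g'(w_i)=g(w_i)$ for all $i<n$. In that case the first $n$ steps of the runs on $g$ and $g'$ coincide. This follows by induction, since a minimizer of $g+\frac1{2\gamma_i}\norm{\cdot-\xi_i}^2$ at which $g'=g$ also minimizes $g'+\frac1{2\gamma_i}\norm{\cdot-\xi_i}^2$.

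\begin{lemma}\label{l:push}
Let $g$ be $n$-safe, let $S\subset E$ be a segment on which $g\le1$, and let $\delta>0$. There are a segment $S'\subset S$ and $\Lambda>0$ such that
\[
g':=g+\max\{0,\delta d_{S'}-\Lambda t\}
\]
is $(n+1)$-safe and $g'\succeq_ng$.
\end{lemma}

\begin{proof}
For any $S'$ and $\Lambda$, the function $g'$ is convex and Lipschitz, and it equals $g$ on $S'$. So $g'\in\F$.

Let $(\xi_n,\gamma_n)$ be the choice made at step $n$ of the run on $g$, and put $G:=g+\frac1{2\gamma_n}\norm{\cdot-\xi_n}^2$. Let $w$ minimize $G$ over $\{t\ge0\}$. Then $\Lambda_0e\in\partial G(w)$ for some $\Lambda_0\ge0$ with $\Lambda_0t(w)=0$. By strong convexity,
\[
G(x)\ge G(w)+\Lambda_0t(x)+\tfrac1{2\gamma_n}\norm{x-w}^2\qquad\text{for all }x\in H .
\]
Choose a segment $S'\subset S$ with $w\notin S'$. Then
\[
\kappa:=\inf_{x\in H}\Big(\tfrac1{2\gamma_n}\norm{x-w}^2+\delta d_{S'}(x)\Big)>0 .
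\]
Put $G':=g'+\frac1{2\gamma_n}\norm{\cdot-\xi_n}^2$. If $\Lambda\ge\Lambda_0$ and $t(x)\le0$, then
\[
G'(x)=G(x)+\delta d_{S'}(x)-\Lambda t(x)\ge G(w)+\kappa .
\]
By continuity there is $\bar x$ with $t(\bar x)>0$ and $G(\bar x)<G(w)+\kappa$. Take $\Lambda>\Lambda_0$ so large that $g'=g$ at $\bar x$ and at $w_0,\dots,w_{n-1}$. Then $g'\succeq_ng$, so the choice at step $n$ is unchanged. Its answer is the minimizer of $G'$, which lies in $\{t>0\}$ because $G'(\bar x)<G(w)+\kappa$.
\end{proof}

The next theorem steers the algorithm along any prescribed sequence in a flat face. The auxiliary problems in its proof all have multipliers, so only soundness is needed.

\begin{theorem}\label{t:flat}
Let $E$ be a flat face of $C$ and let $(p_k)_{k\ge1}\subset E$. For every sound proximal algorithm there are $\varphi\in\F$ and $n_1<n_2<\cdots$ such that
\[
\argmin_C\varphi=\bigcap_{k\ge1}\cconv\{p_j:j\ge k\},
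\]
and the run on $\varphi$ satisfies $\norm{o_{n_k}-p_k}\le2/k$ for all $k$. Moreover, every finite initial part of this run is also an initial part of the run on a Lipschitz function in $\F$.
\end{theorem}

\begin{proof}
Choose segments $I_k\subset E$ of length at most $1/k$ with $p_k\in I_k$, and put $K_k:=\cconv\bigcup_{j\ge k}I_j\subset E$. Start with $g_0:=0$ and $n_0:=-1$. For $k\ge1$ we construct $n_k>n_{k-1}$ and an $(n_k+1)$-safe function $g_k$ such that
\begin{enumerate}[(a)]
\item $g_k\succeq_{n_{k-1}+1}g_{k-1}$;
\item $g_k\le1-2^{-k}$ on $K_k$;
\item $g_k\ge1-2^{1-k}+d_{K_k}$ on $C$;
\item the run on $g_k$ satisfies $d_{I_k}(o_{n_k})\le1/k$.
\end{enumerate}

Suppose that $g_{k-1}$ and $n_{k-1}$ are given. Write $n:=n_{k-1}+1$, $c:=1-2^{1-k}$ and $\delta_m:=2^{-k-m-1}/\diam C$ for $m\ge0$. Note that $g_{k-1}\le c$ on $K_k$. Put
\[
h_0:=\max\{g_{k-1},\ c+d_{K_k}+\delta_0d_{I_k}-\Lambda t\}.
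\]
Since $g_{k-1}$ is $n$-safe, we can fix $\Lambda>0$ so large that $h_0\succeq_ng_{k-1}$. Then $h_0$ is $n$-safe and $h_0=c$ on $I_k$.

Repeated use of Lemma~\ref{l:push} gives segments $I_k=S_0\supset S_1\supset\cdots$ and functions
\[
h_m=h_{m-1}+\max\{0,\delta_md_{S_m}-\Lambda_mt\}\qquad(m\ge1)
\]
such that $h_m$ is $(n+m)$-safe, $h_m\succeq_{n+m-1}h_{m-1}$ and $h_m=c$ on $S_m$.

Let $h:=\sup_mh_m$ and choose $p\in\bigcap_mS_m$. Then $h(p)=c$, so $h\in\F$, and $h\succeq_{n+m}h_m$ for every $m$. We also have
\[
h\ge c+\delta_0d_{I_k}-\Lambda t\quad\text{on }H .
\]
This inequality shows that $-\Lambda e\in\partial h(p)$. As $\Lambda e\in\NC(p)$, the point $p$ is a zero of $\partial h+\NC$. Since $t\le0$ on $C$, it also shows that $\argmin_Ch\subset I_k$. By soundness, the run on $h$ satisfies $d_{I_k}(o_{n_k})\le1/k$ for some $n_k\ge n$.

Define $g_k:=h_m$ with $m:=n_k+1-n$. This function is $(n_k+1)$-safe and satisfies (a). Its run agrees with the run on $h$ up to step $n_k$, which gives (d). Property (c) holds because $g_k\ge h_0$. On $K_k$ we have $t=d_{K_k}=0$, so $g_k\le c+\sum_i\delta_i\diam C=1-2^{-k}$, which is (b). This completes the construction.

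Let $\varphi:=\sup_kg_k$ and $K:=\bigcap_kK_k$. The set $K$ is nonempty by weak compactness. By (b), $\varphi\le1$ on $K$, so $\varphi\in\F$. By (c), $\varphi\ge1+\sup_kd_{K_k}$ on $C$. Hence $\argmin_C\varphi=K$. This is the set in the statement, because $K_k$ contains $\cconv\{p_j:j\ge k\}$ and lies within distance $1/k$ of it.

Finally, (a) gives $\varphi\succeq_{n_k+1}g_k$. So the runs on $\varphi$ and on the Lipschitz function $g_k$ agree up to step $n_k$, and (d) yields $\norm{o_{n_k}-p_k}\le2/k$.
\end{proof}

\begin{corollary}\label{c:flat}
Let $C$ have a flat face $E$, and consider any sound proximal algorithm.
\begin{enumerate}[$(i)$]
\item For some $\varphi\in\F$ the outputs have two distinct strong cluster points.
\item The outputs have no rate of metastability common to all Lipschitz $\varphi\in\F$.
\item If $E$ is not compact, there is $\varphi\in\F$ with a unique minimizer over $C$ to which the outputs do not converge strongly.
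\end{enumerate}
\end{corollary}

\begin{proof}
For $(i)$, let $(p_k)$ alternate between two points of $E$, and take $\varphi$ from Theorem~\ref{t:flat}.

For $(ii)$, suppose that $\Omega$ is a common rate. For given $k$ and $f$, its defining property involves only the outputs up to step $f(\Omega(k,f))$. By the last assertion of Theorem~\ref{t:flat}, $\Omega$ is then also a rate for the run on the function from $(i)$. That run is not Cauchy, a contradiction.

For $(iii)$, choose $(p_k)\subset E$ converging weakly, but not strongly, to a point $p$. Then $\bigcap_k\cconv\{p_j:j\ge k\}=\{p\}$, and Theorem~\ref{t:flat} applies.
\end{proof}

Part $(iii)$ covers, for instance, the box constraint $0\le x\le1$ in $L^2(0,1)$. Combining the two halves of the paper answers the questions of the introduction.

\begin{corollary}\label{c:dichotomy}
Fix $x_0$, $\gamma$, $(\lambda_n)$ and a nondecreasing $(\beta_n)$. The following are equivalent.
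\begin{enumerate}[$(i)$]
\item $C$ is uniformly convex.
\item For each $R>0$, the shadows of \eqref{TDR} have a rate of metastability common to all maximal monotone $T_1$ with $\norm{J_{\gamma T_1}(0)}\le R$.
\item The shadow $(y_n)$ has a rate of metastability common to all $T_1=\partial\varphi$ with $\varphi\in\F$ Lipschitz.
\end{enumerate}
If $H$ is finite-dimensional, these are also equivalent to each of the following.
\begin{enumerate}[$(i)$]\setcounter{enumi}{3}
\item $C$ is strictly convex.
\item For every $\varphi\in\F$, the shadows of \eqref{TDR} converge to a minimizer of $\varphi$ over $C$.
\item Some proximal algorithm converges to a minimizer over $C$ for every $\varphi\in\F$.
\item Some sound proximal algorithm has a rate of metastability common to all Lipschitz $\varphi\in\F$.
\end{enumerate}
\end{corollary}

\begin{proof}
Theorem~\ref{t:main} and \eqref{e:A0} give $(i)\Rightarrow(ii)$, and \eqref{e:F} gives $(ii)\Rightarrow(iii)$.

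Assume that $(iii)$ holds with the rate $\Omega$ and that $C$ is not uniformly convex. Then there are $\varepsilon>0$ and $a_j,a'_j\in C$ with $\norm{a_j-a'_j}\ge\varepsilon$, whose midpoint is within $1/j$ of a point outside $C$. Separate that point from $C$ by a unit vector $e_j$. The function $t_j:=\langle e_j,\cdot\rangle-\sup_C\langle e_j,\cdot\rangle$ is at least $-1/j$ at the midpoint. Hence $t_j(a_j),t_j(a'_j)\in[-2/j,0]$.

Let $\widehat H$ be the ultrapower of $H$ along a free ultrafilter $\mathcal U$ on $\N$. Write $[\xi_j]$ for the class of a bounded sequence, and let $\widehat C$ be the set of classes of sequences in $C$. This set is bounded, closed and convex, and $\proj_{\widehat C}[\xi_j]=[\proj_C\xi_j]$. For $e:=[e_j]$ we have $t([\xi_j])=\lim_{\mathcal U}t_j(\xi_j)$. So the distinct points $a:=[a_j]$ and $a':=[a'_j]$ lie in a flat face of $\widehat C$.

Carry out the proof of Theorem~\ref{t:flat} for \eqref{TDR} in $\widehat H$, with starting point $[x_0]$ and output $y_n$. Let $(p_k)$ alternate between $a$ and $a'$, and choose every $I_k$ inside the segment joining them. Each $g_k$ is then built from constants, multiples of $t$ and distances to subsegments of this segment, by finitely many sums, positive multiples and maxima.

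The same expression, with $t_j,a_j,a'_j$ in place of $t,a,a'$, defines a nonnegative convex function $g_k^j$ on $H$. Its Lipschitz constant is bounded in $j$, and $g_k([\xi_j])=\lim_{\mathcal U}g_k^j(\xi_j)$. As $g_k(a)<1$, we have $g_k^j\in\F$ for $\mathcal U$-almost all $j$. Passing to the limit in the minimizing property of the proximal point gives
\[
\prox_{\gamma g_k}[\xi_j]=[\prox_{\gamma g_k^j}\xi_j].
\]
Thus each iterate for $g_k$ is the class of the corresponding iterates for $(g_k^j)_j$. For fixed arguments of $\Omega$ there are only finitely many candidates for $n$, so one of them works for $\mathcal U$-almost all $j$. It follows that $\Omega$ is a rate for the run on every $g_k$, and hence for the run on $\sup_kg_k$. That run is not Cauchy. This contradiction proves $(iii)\Rightarrow(i)$.

Now let $H$ be finite-dimensional, so that $(i)\Leftrightarrow(iv)$. Corollary~\ref{c:limit} gives $(i)\Rightarrow(v)$, and the implications $(v)\Rightarrow(vi)$ and $(iii)\Rightarrow(vii)$ are immediate. If $(iv)$ fails, the midpoint of two distinct points of $C$ is a boundary point. A supporting hyperplane there contains both points, so $C$ has a flat face. Corollary~\ref{c:flat} then rules out $(vi)$ and $(vii)$.
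\end{proof}

\begin{remark}
The monotonicity of $(\beta_n)$ is needed only for the positive results, and we do not know whether bounded variation would suffice there. In the proof of Corollary~\ref{c:flat}$(i)$ both cluster points are minimizers, so what fails is convergence of the sequence. In $(iii)$ even the distance to the solution set fails to tend to $0$. For sets in infinite dimension that are not uniformly convex and have no flat face, we have excluded a common rate for \eqref{TDR}, but not for all proximal algorithms.
\end{remark}

\end{document}
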